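# Log-concave integration below cubic cost: Moreau envelopes and implicit variance reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the normalizing constant $Z=\int e^{-f}$ of a log-concave density on $\mathbb R^d$ from values of $f$ is a basic task in Bayesian computation. For a density in isotropic position, known methods reach relative error $\varepsilon$ either with $\widetilde O(d^3/\varepsilon^2)$ evaluations or at a cost polynomial in the smoothness constant $L$ of $f$. We show that $\widetilde O(d^{21/8}/\varepsilon^2)$ evaluations suffice, with only polylogarithmic dependence on $L$. The argument has two parts:

- At typical points, the gradient of an $O(d)$-smooth Moreau envelope of $f$ can be computed to high accuracy from $\widetilde O(d)$ values of $f$. Up to logarithms, this is the price of one gradient of $f$ itself.
- Replacing $f$ by this envelope changes $\log Z$ by only $\widetilde O(\sqrt d)$. Most of the annealing can therefore be run on the envelope, where a sample costs $\widetilde O(d^{13/8})$ evaluations, and few samples are needed to undo the smoothing.

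## 1. Introduction

Normalizing constants appear in machine learning as marginal likelihoods, Bayes factors and partition functions. We study the standard black-box version of the problem. A convex function $f:\mathbb R^d\to\mathbb R$ is available only through its values, and we want to estimate $Z=\int e^{-f}$ within relative error $\varepsilon$.

The work that began with Dyer, Frieze and Kannan [11] reached $\widetilde O(d^4/\varepsilon^2)$ evaluations in [22]. Cousins and Vempala [8] obtained $\widetilde O(d^3/\varepsilon^2)$ for well-rounded convex bodies, and Kook and Vempala [17] extended this to well-rounded log-concave functions. The exponent three is the product of $d/\varepsilon^2$ annealing samples and $d^2$ evaluations per sample. Cold-start sampling [18] and rounding [21] have since been improved, but this product has not.

For smooth $f$ one can instead approximate gradients by finite differences and use a gradient-based method [14]. The cost is then polynomial in the condition number. Preconditioning cannot remove this dependence: a density with steep walls, such as a probit posterior with a sharp link, remains badly conditioned in isotropic position.

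This leaves open whether integration is possible at subcubic cost without a polynomial dependence on the conditioning.

### 1.1 Contribution

We answer this question affirmatively for twice differentiable potentials in near-isotropic position. Theorem 4 gives the bound
$$
d^{21/8}\,\varepsilon^{-2}\,\log^{O(1)}(dL/\varepsilon),
$$
where $L$ bounds the Hessian. No strong convexity is required. To our knowledge, this is the first classical subcubic bound with polylogarithmic dependence on smoothness.

| Method | Evaluations of $f$ |
|---|---|
| Gaussian cooling [8, 17] | $\widetilde O(d^3/\varepsilon^2)$ |
| Multilevel Langevin [14] | $\widetilde O((d^{7/3}\kappa+d^{13/6}\kappa^{7/6})/\varepsilon^2)$ |
| Annealing with random walk Metropolis [1] | $\widetilde O(d^2\kappa/\varepsilon^2)$ |
| Annealing with the proximal bouncy particle sampler [6] | $\widetilde O(d^{9/4}\sqrt\kappa/\varepsilon^2)$ |
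| **Theorem 4** | $\widetilde O(d^{21/8}/\varepsilon^2)$ |

*Table 1: Cost in near-isotropic position, counting a gradient as $d+1$ evaluations. The three middle rows assume strong convexity with condition number $\kappa$. Theorem 4 improves on every row once $\kappa\gg d^{3/4}$.*

### 1.2 Discussion of the assumptions and related work

Smoothness enters the cost only through logarithms, but the method needs it (Remark 1). We therefore claim nothing for convex bodies given by membership oracles. We also prove no matching lower bound. A density in general position can first be rounded by the algorithm of [17], at an additive cost of $\widetilde O(d^{7/2})$ that does not depend on $\varepsilon$.

Several of our tools have appeared before.

- Moreau envelopes were used for sampling in [4, 23].
- Correcting a stored gradient with a few fresh directional derivatives is the estimator of SEGA [15], a relative of SVRG [16]. Ding and Li [9] analyzed its coordinate version inside Langevin samplers.
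- Our implicit use of that estimator is an iterative dual random projection [26], or equivalently an iterative Hessian sketch [24] of the dual problem. Its convergence analysis follows [24].
- Our Markov chain is a small variant of the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [6], and its accelerated rate is their result. We include a short proof for our variant, using a test function in the manner of [5, 10].

The main new point is that one quantity, the increase of $\log Z$ under smoothing, controls three costs: the sketch dimension, the step size of the sampler, and the number of samples needed to remove the smoothing. No sparsity or low-rank structure is assumed.

### 1.3 Organization

Section 2 introduces the ingredients, and Section 3 lists the assumptions and quoted results. Section 4 presents the algorithms and theorems. Sections 5–7 contain the proofs, with one geometric lemma left to the appendix.

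## 2. Essential ingredients

Throughout, $g\in C^2(\mathbb R^d)$ satisfies $\theta I\preceq\nabla^2g\preceq L_gI$ with $\theta>0$, and $Z(g)=\int e^{-g}$.

### 2.1 The Moreau envelope

For $\lambda>0$ define
$$
g_\lambda(y)=\min_x\Big\{g(x)+\frac{|x-y|^2}{2\lambda}\Big\}=\max_v\Big\{\langle v,y\rangle-g^*(v)-\frac\lambda2|v|^2\Big\},\tag{1}
$$
where $g^*$ is the convex conjugate. The optimizers satisfy $x=y-\lambda v$ and $v=\nabla g(x)=\nabla g_\lambda(y)$. The envelope is $C^2$, and
$$
g_\lambda\le g,\qquad (g_\lambda)_\eta=g_{\lambda+\eta},\qquad \frac{\theta}{1+\theta\lambda}I\preceq\nabla^2g_\lambda\preceq\frac1\lambda I .
$$
We write $U=g_\lambda$ and $p=e^{-U}/Z(U)$, and call
$$
\Gamma(g,\lambda)=\log Z(g_\lambda)-\log Z(g)
$$
the *gap*. It is nonnegative and nondecreasing in $\lambda$. It is also concave in $\lambda$, by Prékopa's theorem and the joint convexity of $g_\lambda(y)$ in $(y,\lambda)$.

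### 2.2 An implicit variance-reduced step

Let $S\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries, and let $v$ be a stored approximation of the gradient. For fixed $x$,
$$
F(x)=v+S^\top S(\nabla g(x)-v)
$$
is an unbiased estimator of $\nabla g(x)$. We solve the implicit equation $x=y-\lambda F(x)$. Its solution is $x=y-\lambda v+S^\top z$, where $z$ minimizes
$$
g(y-\lambda v+S^\top z)-\langle v,S^\top z\rangle+\frac{|z|^2}{2\lambda},\qquad z\in\mathbb R^m.\tag{2}
$$
This is a convex problem in only $m$ variables.

### 2.3 The half-turn process

Fix $\eta\le\lambda$, and let $\mu$ be the law of $(x,y)$ with $x\sim p$ and $y\mid x\sim N(x,\eta I)$. Write $\nu_y$ for the law of $x$ given $y$. The reflection $(x,y)\mapsto(x,2x-y)$ preserves $\mu$.

The half-turn of [6], which builds on the Boomerang sampler [2], updates $x$ with $y$ fixed. Draw $\tilde x\sim\nu_y$ and a momentum $q\sim N(0,I)$ independently, and set
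$$
\zeta=\frac{x-y}{\sqrt\eta}+\sqrt\eta\,\nabla U(\tilde x),\qquad \Delta=\sqrt\eta\,\big(\nabla U(x)-\nabla U(\tilde x)\big),\qquad n=\frac\Delta{|\Delta|},
$$
with $n=0$ if $\Delta=0$. Run $\dot\zeta=q$, $\dot q=-\zeta$ for time $\pi$, with bounces $q\mapsto q-2\langle q,n\rangle n$ at rate $\langle q,\Delta\rangle_+$. Return the final position $x$.

## 3. Notations and classical results

The letters $c,C$ denote positive absolute constants that may change between lines. The vector $G$ is standard Gaussian in $\mathbb R^d$. The notation $\widetilde O$ hides powers of $\log(dL/\varepsilon)$.

### 3.1 Assumptions

**Assumption 1.** The function $f$ is $C^2$ and $0\preceq\nabla^2f\preceq LI$ for a known $L\ge1$. A query returns the exact value of $f$ at one point.

**Assumption 2.** The integral $Z=Z(f)$ is finite, and $X\sim e^{-f}/Z$ satisfies $\operatorname{Cov}(X)\succeq I/2$ and $\mathbb E|X|^2\le4d$.

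Every isotropic log-concave density satisfies Assumption 2.

### 3.2 Quoted results

**(F1)** [19, 25] A convex function on a ball of $\mathbb R^m$ can be minimized to within $\delta$ times its oscillation, with probability $1-\delta$, using $m^2\log^C(2m/\delta)$ evaluations.

**(F2)** [20] Let $T\subset\mathbb R^d$ be bounded, $w(T)=\mathbb E\sup_{x\in T}\langle G,x\rangle$, and $u\ge1$. For $S$ as in Section 2.2, with probability at least $1-2e^{-u}$,
$$
\sup_{x\in T}\big||Sx|-|x|\big|\le Cm^{-1/2}\Big(w(T)+\sqrt u\,\sup_{x\in T}|x|\Big).
$$

**(F3)** [3] If $Y$ is isotropic and log-concave, and $\|\cdot\|$ is the gauge of a convex body with the origin in its interior, then $\mathbb E\|G\|\le C\log^C(2d)\,\mathbb E\|Y\|$.

**(F4)** [6, Proposition 3.1] For all $y$ and $\tilde x$, the process of Section 2.3 is non-explosive and preserves $\nu_y\otimes N(0,I)$.

**(F5)** [7] The functions $h=\langle\nabla U,\nabla\psi\rangle-\operatorname{tr}\nabla^2\psi$, with $\psi\in C_c^\infty$, are dense in the mean-zero subspace of $L^2(p)$. They satisfy Bochner's identity
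$$
\mathbb E_ph^2=\mathbb E_p\|\nabla^2\psi\|_F^2+\mathbb E_p\langle\nabla\psi,\nabla^2U\nabla\psi\rangle .
$$

**(F6)** For log-concave $X\sim e^{-f}/Z$, we have $f(\mathbb EX)\le\mathbb Ef(X)\le\min f+d$ [13]. Borell's lemma gives $\mathbb P\big(|X|>u(\mathbb E|X|^2)^{1/2}\big)\le Ce^{-cu}$.

We also use Gaussian concentration and the Poincaré inequality for strongly log-concave measures.

## 4. Algorithms and results

In Sections 4.1 and 4.2, $B\ge2$ is an upper bound on $d$, $L_g$, $1/\theta$, $\lambda$ and $1/\lambda$.

### 4.1 Evaluating the envelope

Call $y$ **$(\tau,J)$-regular** for $U=g_\lambda$ if
$$
\lambda|\nabla U(y)|^2\le\tau,\qquad \mathbb E\,U(y+\sigma_jG)-U(y)\le\frac{\tau\sigma_j^2}{\lambda}\quad\text{for }\sigma_j=2^{-j}\sqrt\lambda,\ 0\le j\le J.\tag{3}
$$
Roughly, $U$ has at most $\tau$ directions of curvature $1/\lambda$ near $y$, at each of these scales.

> **Algorithm 1: Envelope evaluation**
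>
> **Preparation:** Input a point $y'$, $\tau\ge1$ and $J\ge2$. Set $m=\lceil C(\tau+J)\rceil$ and $v=0$.
>
> **Run:** Repeat $J-1$ times:
> 1. Draw a fresh $S$. Using (F1), minimize (2) with $y=y'$ over $|z|\le4\sqrt{d\lambda\tau}$.
> 2. Replace $v$ by a finite-difference gradient of $g$ at $y'-\lambda v+S^\top z$.
>
> **Output:** $\hat v=v$ and $\hat U=g(y'-\lambda v)+\lambda|v|^2/2$.

The numerical tolerances are specified in Section 5.1.

**Theorem 1.** *Algorithm 1 uses at most $(\tau^2+d)(J+\log(B\tau))^C$ evaluations of $g$. If $y$ is $(\tau,J)$-regular and $|y'-y|\le\sqrt\lambda/40$, then with probability at least $1-e^{-J}$,*
$$
|\hat v-\nabla U(y)|+|\hat U-U(y)|\le(B\tau)^C\big(2^{-J}+|y'-y|\big).
$$

**Theorem 2.** *If $\Gamma(g,2\lambda)\le t\le\tau_0$, then a point drawn from $p$ is $(40\tau_0,J)$-regular with probability at least $1-(J+2)e^{-\tau_0}$.*

Thus a typical gradient of an envelope with gap $t$ costs about $t^2+d$ evaluations.

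**Remark 1.** Suppose $g$ consists of many steep walls. The vector $\nabla U(y)$ then combines the normals of about $t$ walls, and reading them separately would cost $td$ evaluations. Problem (2) finds one point where these walls act together with nearly the right weights, so a single finite-difference gradient reads the combination. Without differentiability that point would be a corner, and this step would fail.

### 4.2 Sampling from the envelope

> **Algorithm 2: Sampler, ideal form**
>
> **Preparation:** Input $x$, a gap bound $t$ and an accuracy $\delta$. Set
> $$\ell=\lceil C\log(B/\delta)\rceil,\qquad \eta=\lambda\ell^{-3}t^{-1/2},\qquad \alpha=\theta/2,\qquad \rho=\sqrt{\alpha\eta}/4 .$$
> Draw $y\sim N(x,\eta I)$.
>
> **One step:**
> - With probability $\rho$, redraw $x\sim\nu_y$.
> - With probability $\rho$, redraw $y\sim N(x,\eta I)$.
> - Otherwise, perform a half-turn. Then make one Metropolis step for $\nu_y$ with proposal $x+e^{-\ell}\sqrt\eta\,G$, and set $y\leftarrow2x-y$.
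>
> **Run:** Perform $\ell$ rounds. Each round independently has $k\ge0$ steps with probability $c\rho(1-c\rho)^k$.
>
> **Output:** $x$.

The tiny Metropolis step serves only to absorb numerical errors. Section 6.2 implements each step through Algorithm 1.

**Theorem 3.** *Suppose $\theta\lambda\le1$, $\max\{1,\Gamma(g,4\lambda)\}\le t\le B$ and $\delta\in(0,1/2)$. If the input law has $\chi^2$-divergence at most $1/\delta$ from $p$, then the output of the implemented Algorithm 2 is within $\delta$ of $p$ in total variation. The number of evaluations of $g$ is at most*
$$
\frac{t^{1/4}(t^2+d)}{\sqrt{\theta\lambda}}\,\log^C(B/\delta).\tag{4}
$$

### 4.3 Estimating the normalizing constant

We first minimize $f$ over $\{|x|\le2\sqrt d\}$ to within additive error $d$, and move the origin to the point found. This ball contains $\mathbb EX$. By (F6), $|\nabla f(\mathbb EX)|^2\le2Ld$, so $f$ has polynomial oscillation on the ball. By (F1), the step costs $\widetilde O(d^2)$ evaluations and succeeds with probability at least $0.99$. Afterwards,
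$$
f(0)\le\min f+2d,\qquad \mathbb E|X|^2\le16d,\qquad \operatorname{Cov}(X)\succeq I/2.\tag{5}
$$

Let $f^\theta=f+\theta|\cdot|^2/2$. The following bound is proved in Appendix A.

**Lemma 1.** *There is $M=C\log^C(2d)\ge1$ such that, under (5), for all $\theta,\lambda>0$,*
$$
\Gamma(f^\theta,\lambda)\le4+Md\sqrt{\lambda\max\{1,\theta\}}.
$$

We anneal through the envelopes $U_{\theta,\gamma}=(f^\theta)_{1/\gamma}$. By Lemma 1, Theorem 3 applies with
$$
t=t(\theta,\gamma)=4+2Md\sqrt{\max\{1,\theta\}/\gamma}.
$$

Take $R=C\sqrt d\log(2/\varepsilon)$, so that $\mathbb P(|X|>R)\le\varepsilon/100$ by (F6). Let $\theta_{\max}$ be the smallest power of two above $10^6Ld^2/\varepsilon^2$, and let $\theta_{\min}$ be the largest power of two below $R^{-2}$.

| Stage | Moves in $(\theta,\gamma)$ | $V$ |
|---|---|---|
| I | Halve $\theta$ from $\theta_{\max}$ to $1$, keeping $\gamma=d\theta$ | $Cd\log(2L)$ |
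| II | Halve $\theta$ from $1$ to $\theta_{\min}$, keeping $\gamma=d$ | $C(\theta d+t)$ |
| III | Double $\gamma$ from $d$ until $\gamma\ge M^2d^2$, keeping $\theta=\theta_{\min}$ | $Ct$ |

*Table 2: The annealing schedule. The quantity $V$ is evaluated at the start of each move.*

Each move is a straight segment in the $(\theta,\gamma)$ plane. There are $n_0=O(\log(dL/\varepsilon))$ segments.

> **Algorithm 3: Integration**
>
> **Preparation:** Cut each segment into $N=\lceil Cn_0V/\varepsilon^2\rceil$ equal pieces. Denote the resulting potentials by $U_0,\dots,U_n$, and their normalized densities by $p_0,\dots,p_n$. Put $s_0=(1+1/d)/\theta_{\max}$.
>
> **Run:**
> 1. Obtain $X_0$ by running Algorithm 2 for $p_0$ from $N(0,s_0I)$.
> 2. For $0\le k<n$, obtain $X_{k+1}$ by running Algorithm 2 for $p_{k+1}$ from $X_k$.
> 3. Continue for $n'=\lceil C/\varepsilon^2\rceil$ further samples with target $p_n$.
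>
> **Output:** With the envelopes evaluated by Algorithm 1,
> $$
> \hat Z=e^{-f(0)}(2\pi s_0)^{d/2}\cdot\prod_{k=0}^{n-1}e^{U_k(X_k)-U_{k+1}(X_k)}\cdot\frac1{n'}\sum_{k=n+1}^{n+n'}e^{U_n(X_k)-f(X_k)}\mathbf 1_{\{|X_k|\le R\}} .
> $$

**Theorem 4.** *Suppose $f$ satisfies Assumptions 1 and 2, and let $\varepsilon\in(0,1/2)$. Algorithm 3 uses at most*
$$
C\,d^{21/8}\,\varepsilon^{-2}\log^C(2dL/\varepsilon)
$$
*evaluations of $f$. With probability at least $3/4$, its output satisfies $|\hat Z/Z-1|\le\varepsilon$.*

We count the evaluations here and prove the accuracy in Section 7. Algorithm 2 is run with $\delta=(\varepsilon/(dL))^C$, and $B$ is polynomial in $dL/\varepsilon$. In every stage $t=\widetilde O(\sqrt d)$, so $t^2+d=\widetilde O(d)$. Apply (4), omitting logarithms and the common factor $\varepsilon^{-2}$:

- A segment of Stage I uses $d$ samples at cost $d^{13/8}$ each.
- A segment of Stage II uses $\theta d+\sqrt d$ samples at cost $d^{13/8}\theta^{-1/2}$ each. The product is $\widetilde O(d^{21/8})$, since $\theta\le1$ and $1/\theta=\widetilde O(d)$.
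- A segment of Stage III uses $t$ samples at cost $t^{1/4}d^{3/2}\sqrt\gamma$ each. Since $t\sqrt\gamma=\widetilde O(d)$, the product is $\widetilde O(t^{1/4}d^{5/2})=\widetilde O(d^{21/8})$.
- Each of the final samples costs $d^{5/2}$.

## 5. Proofs of the results on the envelope

### 5.1 Proof of Theorem 1

Let $v_*=\nabla U(y)$ and $x_*=y-\lambda v_*$, and define
$$
D(u)=g^*(v_*+u)-g^*(v_*)-\langle x_*,u\rangle\ge0 .
$$
For $r_j=2^{-j}\sqrt{\tau/\lambda}$, consider the compact convex set
$$
\Omega_j=\Big\{u:\ D(u)+\frac\lambda2|u|^2\le\frac\lambda2r_j^2\Big\}.
$$
It contains $0$ in its interior and lies in the ball of radius $r_j$.

*Width of $\Omega_j$.* The dual formula in (1) gives
$$
U(y+h)-U(y)-\langle v_*,h\rangle=\sup_u\Big\{\langle u,h\rangle-D(u)-\frac\lambda2|u|^2\Big\}.
$$
Take $h=\sigma_jG$, restrict the supremum to $\Omega_j$, and use (3). For $j\le J$,
$$
w(\Omega_j)\le\frac{\lambda r_j^2}{2\sigma_j}+\frac{\tau\sigma_j}\lambda=\frac32\,r_j\sqrt\tau.\tag{6}
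$$

*One exact iteration.* Let $j_*$ be the largest $j\le J$ with $r_j\ge10|y'-y|/\lambda$. The hypothesis gives $j_*\ge2$. Suppose that $2\le j\le j_*$ and that the current error $e=v-v_*$ satisfies $|e|\le4r_j$.

Let $z$ be the unconstrained minimizer of (2) at $y'$. Put $x'=y'-\lambda v+S^\top z$ and $e'=\nabla g(x')-v_*$. We claim that $|e'|\le r_j$ with high probability.

Optimality gives $z=-\lambda S(e'-e)$, and hence
$$
x'-x_*=(y'-y)-\lambda e-\lambda S^\top S(e'-e).\tag{7}
$$
With $\Theta(u)=|Su|^2-|u|^2$, define
$$
\Psi(u)=D(u)+\frac\lambda2|u|^2+\frac\lambda2\big(\Theta(u-e)-\Theta(e)\big)-\langle y'-y,u\rangle .
$$
The function $\Psi$ is convex and $\Psi(0)=0$. Since $\nabla D(e')=x'-x_*$, equation (7) says that $\nabla\Psi(e')=0$. Therefore $\Psi\le0$ on the segment $[0,e']$.

Apply (F2) to $T=\Omega_j-e$. This set is independent of $S$, contains $-e$, and has radius at most $5r_j$. By (6) and the choice of $m$, with probability at least $1-e^{-3J}$,
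$$
\sup_{u\in T}\big||Su|-|u|\big|\le r_j/40\qquad\text{and}\qquad\|S\|\le3\sqrt d .
$$
On this event, $|\Theta|\le r_j^2/3$ on $T$. For every $u\in\partial\Omega_j$,
$$
\Psi(u)\ge\lambda r_j^2\Big(\frac12-\frac13-\frac1{10}\Big)>0 .
$$
So the segment $[0,e']$ does not meet $\partial\Omega_j$, and $|e'|\le r_j$. It also follows that $|z|\le15\lambda\sqrt d\,r_2<4\sqrt{d\lambda\tau}$, so $z$ lies in the search ball.

*Numerical errors.* The objective (2) is $1/\lambda$-strongly convex and $(9dL_g+1/\lambda)$-smooth. By (F1), we can locate its minimizer within distance $r_J/(6\sqrt dL_g)$, with failure probability $e^{-3J}$, using $m^2(J+\log(B\tau))^C$ evaluations. This error changes $\nabla g(x')$ by at most $r_J/2$. Forward differences of length $r_J/(\sqrt dL_g)$ use $d+1$ evaluations and add at most $r_J/2$.

The computed iterate thus has error at most $2r_j=4r_{j+1}$. Initially $|e|=|v_*|\le4r_2$. We apply the one-step bound with $j=2,3,\dots$, keeping $j=j_*$ once that value is reached. With probability at least $1-e^{-J}$,
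$$
|\hat v-v_*|\le2r_{j_*}\le2r_J+40|y'-y|/\lambda .
$$
The bound for $\hat U$ follows from $U(y)=g(x_*)+\lambda|v_*|^2/2$, $|\nabla g(x_*)|\le r_0$ and the smoothness of $g$. ∎

### 5.2 Proof of Theorem 2

Write $A_1=\lambda|\nabla U|^2$ and $A_2=\lambda\operatorname{tr}\nabla^2U$. Since $U_\lambda=g_{2\lambda}$, we have $Z(U_\lambda)\le e^tZ(U)$.

Testing the minimum that defines $U_\lambda(y)$ at $y-\lambda\nabla U(y)/2$ gives $U_\lambda\le U-A_1/4$. Hence
$$
\mathbb E_pe^{A_1/4}\le e^t .\tag{8}
$$
In particular, $p(A_1>8\tau_0)\le e^{-\tau_0}$.

The map $y\mapsto y+\lambda\nabla U(y)$ is a diffeomorphism, and $U_\lambda(y+\lambda\nabla U(y))=U(y)+A_1(y)/2$. Its Jacobian is at least $e^{A_2/2}$, because the eigenvalues of $\lambda\nabla^2U$ lie in $[0,1]$. Changing variables in $Z(U_\lambda)$ gives $\mathbb E_pe^{(A_2-A_1)/2}\le e^t$. By Hölder's inequality and (8),
$$
\mathbb E_pe^{A_2/6}\le\big(\mathbb E_pe^{(A_2-A_1)/2}\big)^{1/3}\big(\mathbb E_pe^{A_1/4}\big)^{2/3}\le e^t .\tag{9}
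$$

Now let $E$ be any set with $p(E)\ge e^{-\tau_0}$, and let $Y$ have law $p$ conditioned on $E$. Denote the law of $Y+\sqrt sG$ by $p^s$, and set
$$
I(s)=\mathbb EU(Y+\sqrt sG)-\mathbb EU(Y).
$$
Adding independent noise increases differential entropy, so $\mathrm{KL}(p^s\|p)\le\tau_0+I(s)$. The entropy variational inequality and (9) then give
$$
I'(s)=\frac{\mathbb E_{p^s}A_2}{2\lambda}\le\frac3\lambda\big(t+\tau_0+I(s)\big).
$$
By Grönwall's inequality, $I(s)\le2\tau_0(e^{3s/\lambda}-1)\le40\tau_0s/\lambda$ for $s\le\lambda$.

Consequently, for each $j$, the set on which the second inequality in (3) fails with $\tau=40\tau_0$ has probability less than $e^{-\tau_0}$. A union bound completes the proof. ∎

## 6. Proof of the result on the sampler

Put $\beta=\eta/\lambda=\ell^{-3}t^{-1/2}$. In the variable $\xi=(x-y)/\sqrt\eta$, the law $\nu_y$ has potential
$$
W(\xi)=U(y+\sqrt\eta\,\xi)+|\xi|^2/2,\qquad I\preceq\nabla^2W\preceq2I .
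$$
During a half-turn, $\nabla W=\zeta+\Delta$. Since $\theta\lambda\le1$, the function $U$ is $\alpha$-strongly convex.

### 6.1 Convergence of the ideal chain

We work in $L^2(\mu)$. Let $P=\mathbb E[\,\cdot\mid y]$ and $Q=\mathbb E[\,\cdot\mid x]$, with complements $P^\perp=I-P$ and $Q^\perp=I-Q$. Let $\mathsf R$ be the reflection operator, and let $H$ be the Markov operator of a half-turn followed by the Metropolis step. By (F4), $H$ is a contraction and $PH=P$. Densities relative to $\mu$ evolve by
$$
K^*=\rho P+\rho Q+(1-2\rho)\mathsf RH^* .
$$

**Lemma 2.** *Let $h$ and $\psi$ be as in (F5). Put $b=\nabla\psi(x)$ and $w=\langle\xi,b\rangle/\sqrt\eta$. Then*
$$
\mathsf Rw=-w,\qquad \|w\|\le\frac{\|h\|}{4\rho},\qquad Pw=-Ph,\qquad \|(I+H)w\|\le C\|h\|.
$$

*Proof.* The reflection negates $\xi$, which is standard Gaussian and independent of $x$. Bochner's identity gives $\alpha\mathbb E|b|^2\le\|h\|^2$. These facts prove the first two claims.

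For a vector field $a$, write $\nabla^*a=\langle\nabla W,a\rangle-\operatorname{div}_\xi a$. Direct substitution gives $\sqrt\eta\,w=\nabla^*b-\sqrt\eta\,h$. Since $P\nabla^*b=0$, the third claim follows.

Let $\bar b=Pb$ and $F=\langle\nabla W,\bar b\rangle$. Then
$$
\sqrt\eta\,w=\nabla^*(b-\bar b)+F-\sqrt\eta\,h .\tag{10}
$$
The Poincaré inequality for $\nu_y$ gives $\mathbb E|b-\bar b|^2\le\eta\,\mathbb E\|\nabla^2\psi\|_F^2$. Integration by parts gives
$$
\mathbb E(\nabla^*a)^2=\mathbb E\operatorname{tr}\big((\nabla_\xi a)^2\big)+\mathbb E\langle a,\nabla^2Wa\rangle .
$$
Hence $\|\nabla^*(b-\bar b)\|^2\le3\eta\|h\|^2$. By (10), it remains to show that $\|(I+H)F\|\le C\sqrt\eta\,\|h\|$.

Given $y$, the points $x$ and $\tilde x$ are independent with law $\nu_y$. Using the Poincaré inequality, $\eta\nabla^2U\preceq I$ and (F5),
$$
\begin{aligned}
\mathbb E\langle\Delta,\bar b\rangle^2&\le2\eta^2\,\mathbb E|\nabla^2U\bar b|^2\le2\eta\,\mathbb E\langle\bar b,\nabla^2U\bar b\rangle\\
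&\le4\eta\Big(\mathbb E\langle b,\nabla^2Ub\rangle+\lambda^{-1}\mathbb E|b-\bar b|^2\Big)\le4\eta\|h\|^2 .
\end{aligned}\tag{11}
$$
If bounces occur at times $s_i$, the harmonic flow gives $\zeta_\pi+\zeta_0=\sum_i\sin(s_i)\,(q_{s_i}-q_{s_i-})$. Replacing the jumps by their compensator,
$$
\mathbb E\big[\langle\zeta_\pi+\zeta_0,\bar b\rangle\mid x,y\big]=-2\int_0^\pi\sin s\;\mathbb E\big[\langle q_s,n_s\rangle_+^2\langle\Delta_s,\bar b\rangle\mid x,y\big]\,ds .
$$
By stationarity, $q_s$ is standard Gaussian and independent of $(x_s,\tilde x,y)$. Jensen's inequality and (11) therefore bound the $L^2(\mu)$ norm of this expression by $C\sqrt\eta\,\|h\|$. The terms $\langle\Delta_0,\bar b\rangle$ and $\langle\Delta_\pi,\bar b\rangle$ obey the same bound.

Finally, the Metropolis step changes $F$ by at most $2e^{-\ell}|G||\bar b|$. This has norm at most $2e^{-\ell}\sqrt{d/\alpha}\,\|h\|\le\sqrt\eta\,\|h\|$. Since $F=\langle\zeta+\Delta,\bar b\rangle$, the proof is complete. ∎

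**Lemma 3.** *Every mean-zero $u\in L^2(\mu)$ satisfies $\|u\|\le C\rho^{-1}\|(I-K^*)u\|$.*

*Proof.* Let $r=(I-K^*)u$ and $\mathcal E^2=\|P^\perp u\|^2+\|Q^\perp u\|^2$. We have
$$
r=\rho P^\perp u+\rho Q^\perp u+(1-2\rho)(I-\mathsf RH^*)u .
$$
Since $\mathsf RH^*$ is a contraction and $\rho\le1/4$,
$$
\mathcal E^2\le\|u\|\|r\|/\rho,\qquad \|(I-\mathsf RH^*)u\|\le2\|r\|+4\rho\mathcal E .
$$
For $w$ as in Lemma 2,
$$
\langle w,(I-\mathsf RH^*)u\rangle=\langle(I+H)w,u\rangle=-2\langle h,Pu\rangle+\langle(I+H)w,P^\perp u\rangle .
$$
It follows that $|\langle h,u\rangle|\le C\|h\|(\|r\|/\rho+\mathcal E)$. The density statement in (F5) gives $\|Qu\|\le C(\|r\|/\rho+\mathcal E)$. Hence
$$
\|u\|\le\|Qu\|+\mathcal E\le C\Big(\|r\|/\rho+\sqrt{\|u\|\|r\|/\rho}\Big),
$$
which implies the claim. ∎

Let $1+u$ and $1+u'$ be the relative densities before and after a round. Then $u'=c\rho u+(1-c\rho)K^*u'$, so
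$$
(I-K^*)u'=\frac{c\rho}{1-c\rho}(u-u').
$$
For small enough $c$, Lemma 3 gives $\|u'\|\le\|u\|/2$. Initially $\|u\|\le\delta^{-1/2}$, so after $\ell$ rounds the ideal chain is within $\delta/2$ of $\mu$. It takes at most $C\ell/\rho$ steps except with probability $e^{-\ell}$. We halt it if it exceeds this number.

### 6.2 Proof of Theorem 3

Call a quantity *negligible* if it is at most $(B\ell)^Ce^{-c\ell}$. We call Algorithm 1 with $\tau=40(t+\ell)$ and $J=\lceil C_1\ell^2\rceil$, where $C_1$ is a large constant.

We first show that, for $(x,y)\sim\mu$, one ideal step can be reproduced exactly from $O(\ell)$ such calls, under a coupling that fails with negligible probability.

*The conditional law is nearly Gaussian.* Let $c_y=y-\eta\nabla g_{\lambda+\eta}(y)$, so that $\nabla U(c_y)=\nabla g_{\lambda+\eta}(y)$. Writing $x=c_y+\sqrt\eta\,z$, the law $\nu_y$ has density proportional to $e^{-\varphi(z)}$ relative to $N(0,I)$, where
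$$
\varphi(z)=U(c_y+\sqrt\eta\,z)-U(c_y)-\sqrt\eta\,\langle\nabla U(c_y),z\rangle .
$$
This function is nonnegative and $\beta$-smooth. Thus $|\nabla\varphi|^2\le2\beta\varphi$, and $\sqrt\varphi$ is $\sqrt{\beta/2}$-Lipschitz.

Put $A(y)=\mathbb Ee^{-\varphi(G)}\le1$. Completing the square shows that $y$ has density
$$
A(y)\,e^{-g_{\lambda+\eta}(y)}/Z(g_\lambda).\tag{12}
$$
Concavity of the gap gives $\mathbb E[1/A(y)]=Z(g_{\lambda+\eta})/Z(g_\lambda)\le e^{\beta t}$. So $A(y)\ge e^{-\beta t-\ell}$ except with probability $e^{-\ell}$.

Fix such a $y$, and let $a=\mathbb E\sqrt{\varphi(G)}$. Gaussian concentration gives $A(y)\le e^{-a^2/4}+2e^{-a^2/(4\beta)}$. Hence $a^2\le C(\beta t+\ell)$ and $\beta a^2\le C\ell^{-2}$.

The set $\mathcal G_y=\{|\sqrt\varphi-a|\le\sqrt{2\beta\ell}\}$ has Gaussian measure at least $1-2e^{-2\ell}$. On this set,
$$
|\varphi-a^2|\le C\ell^{-1/2}\le\tfrac14,\qquad |\nabla\varphi|\le C/\ell .\tag{13}
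$$
Also, $\varphi-a^2\ge2a(\sqrt\varphi-a)$ implies $\mathbb Ee^{2(a^2-\varphi(G))}\le e^{4\beta a^2}\le2$. By Cauchy–Schwarz, $\nu_y(\mathcal G_y^c)\le Ce^{-\ell}$. On $\mathcal G_y$, the densities of $\nu_y$ and $N(c_y,\eta I)$ are within a constant factor of each other.

*Drawing from $\nu_y$.* The density (12) is at most $e^t$ times the normalized density proportional to $e^{-g_{\lambda+\eta}}$. Theorem 2, with $\tau_0=t+\ell$, shows that $y$ is regular for $g_{\lambda+\eta}$ except with negligible probability. Algorithm 1 therefore computes $c_y$ accurately enough to couple our proposals with exact draws from $N(c_y,\eta I)$.

As in [12], draw a baseline $z_0$ and up to $\ell$ proposals $z_i$. Accept the first successful proposal, using acceptance probabilities
$$
\min\{1,e^{\varphi(z_0)-\varphi(z_i)-1/2}\}.
$$
Conditionally on all draws lying in $\mathcal G_y$, this is exact rejection sampling for $\nu_y$ restricted to $\mathcal G_y$. By (13), each trial succeeds with probability at least $1/e$.

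The $x$-marginal of $\mu$ is $p$. The density comparison and Theorem 2 thus show that all proposed points are regular for $U$, except with negligible probability. The acceptance probabilities can then be computed with negligible error.

*The half-turn.* Draw $\tilde x$ as above. Generate the ideal bounces from a unit-rate Poisson process on $[0,\pi]\times[0,\infty)$, where a point $(s,u)$ causes a bounce if $u<\langle q_{s-},\Delta_s\rangle$. The implementation uses only the points with $u\le1$. It halts if there are more than $\ell$ of them, which has negligible probability.

Since $\Delta=\nabla\varphi(z)-\nabla\varphi(\tilde z)$, inequality (13) gives $|\Delta|\le C/\ell$ except with negligible probability. Also $\mathbb E|\Delta|^2\le2d$. By stationarity and Cauchy–Schwarz, the expected number of omitted bounces, $\pi\,\mathbb E(\langle q,\Delta\rangle-1)_+$, is negligible.

Likewise, the expected number of retained times at which the pre-jump state lies in a given set is $\pi$ times the stationary probability of that set. Outside a negligible event, $\tilde x$ is regular, and at every retained time the ideal position is regular, $|\Delta|\le1$ and $|q|\le\sqrt d+\ell$.

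We run the implemented and ideal processes with the same marks $u$. Except with negligible probability, all marks exceed $e^{-\ell}$. At a bounce we then have $|\Delta|\ge e^{-\ell}/(\sqrt d+\ell)$, so normalizing $\Delta$ magnifies errors by at most $e^{C\ell}$.

The harmonic flow is an isometry in $(\zeta,q)$. By Theorem 1, as long as the bounce decisions agree, the errors at successive retained times satisfy
$$
\mathrm{err}_{i+1}\le e^{C\ell}(\mathrm{err}_i+2^{-J}),\qquad \mathrm{err}_0\le e^{C\ell}2^{-J}.
$$
There are at most $\ell$ such times. For large $C_1$, all errors in states and rates therefore stay below $e^{-\ell^2}$. Since the marks are uniform, the decisions agree except with negligible probability.

*The Metropolis step.* The implementation always accepts. Since $\mathbb E|\nabla W|^2\le2d$, the ideal rejection probability is at most $e^{-\ell}\sqrt{2d}+e^{-2\ell}d$. In the variable $\xi$, the two Gaussian proposals have scale $e^{-\ell}$ and centers within $Ce^{-\ell^2}$. They can be coupled to coincide except with negligible probability. The reflection and the redrawing of $y$ need no queries. This proves the one-step claim.

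*Conclusion.* From the given initial law, the ideal chain has $\chi^2$-divergence at most $1/\delta$ from $\mu$ at every step. By Cauchy–Schwarz, the probability that the two chains first separate at a given step is at most $\delta^{-1/2}$ times a negligible quantity. Summing over $C\ell/\rho$ steps, and including the halting event, gives at most $\delta/2$ when the constant in $\ell$ is large enough.

Each step costs $(t^2+d)\ell^C$ evaluations, and $1/\rho\le C\ell^{3/2}t^{1/4}/\sqrt{\theta\lambda}$. This proves (4). ∎

## 7. Proof of the result on integration

Write $Z_k=Z(U_k)$ and $\chi_k^2=\chi^2(p_k\|p_{k+1})$.

### 7.1 Consecutive densities are close

**Lemma 4.** *The schedule satisfies $\sum_{k<n}\chi_k^2\le10^{-4}\varepsilon^2$.*

*Proof.* Parametrize one segment affinely by $s\in[0,1]$, and extend it to $[-1/2,3/2]$. Both parameters remain positive and within constant factors of their initial values. Let $U^s$ be the corresponding potential, and put $\Lambda(s)=\log Z(U^s)$.

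For fixed $y$, $U^s(y)$ is a minimum of affine functions of $s$, so it is concave in $s$. By Hölder's inequality, $\Lambda$ is convex.

We check that $\Lambda$ has oscillation at most $V$ on the extended segment. In Stage I, this follows from (5) and
$$
-f(0)+\frac d2\log\frac{2\pi}{\theta+L}\le\log Z(U_{\theta,\gamma})\le-\min f+\frac d2\log\Big(\frac{2\pi}\theta+\frac{2\pi}\gamma\Big).
$$
In Stage II, combine Lemma 1 with $\log Z-8\theta d\le\log Z(f^\theta)\le\log Z$, which follows from Jensen's inequality. In Stage III, $\theta$ is fixed and Lemma 1 suffices.

Convexity now bounds the slopes of $\Lambda$ on $[-1/4,5/4]$ by $4V$ in absolute value. Put $h=1/N\le1/4$. Concavity gives $2U^s-U^{s+h}\ge U^{s-h}$. For the step from $s$ to $s+h$, therefore,
$$
\log(1+\chi^2)=\log\frac{Z(U^{s+h})\,Z(2U^s-U^{s+h})}{Z(U^s)^2}\le\Lambda(s+h)-2\Lambda(s)+\Lambda(s-h).
$$
The right-hand sides are nonnegative, and their sum telescopes to at most $8V/N\le1$. The segment thus contributes at most $16V/N$ to $\sum_k\chi_k^2$. The choice of $N$ proves the lemma. ∎

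### 7.2 Proof of Theorem 4

The evaluations were counted in Section 4.3. We now control the three factors of $\hat Z$.

*The initial factor.* By (5), $|\nabla f(0)|^2\le4Ld$. Thus
$$
|f(x)-f(0)|\le\frac\varepsilon{100}+\frac{\theta'}2|x|^2,\qquad \theta'=\frac{401Ld}\varepsilon\le\frac{\varepsilon\,\theta_{\max}}{2000d}.
$$
The envelope of $\theta|x|^2/2$ with parameter $1/\gamma$ is $|y|^2/(2(1/\theta+1/\gamma))$. Comparing envelopes gives
$$
\Big|U_0(y)-f(0)-\frac{|y|^2}{2s_0}\Big|\le\frac\varepsilon{100}+\frac\varepsilon{1000d}\cdot\frac{|y|^2}{2s_0}.
$$
By Gaussian integration, the first factor of $\hat Z$ is within a factor $e^{\varepsilon/50}$ of $Z_0$, and $\chi^2(N(0,s_0I)\|p_0)\le1$.

*Weak dependence of the samples.* Set $p_k=p_n$ for $k>n$. By Theorem 3, Lemma 4 and induction, the law of $X_k$ is within $(k+1)\delta$ of $p_k$. We also claim that, for any event $E$ determined by $X_0,\dots,X_k$ and any Borel set $A$,
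$$
\big|\mathbb P(E,\ X_{k+1}\in A)-\mathbb P(E)\,p_{k+1}(A)\big|\le\omega:=(n+n'+2)\delta+2\sqrt\delta .\tag{14}
$$

This is immediate if $\mathbb P(E)<2\sqrt\delta$. Otherwise, modify $X_k$ on an event of probability at most $(k+1)\delta$ so that its law is exactly $p_k$. Its conditional density given $E$ is then at most $p_k/\mathbb P(E)$. The $\chi^2$-divergence of this conditional law from $p_{k+1}$ is at most $2/\mathbb P(E)^2\le1/\delta$, so Theorem 3 gives (14).

Integrating (14) over level sets shows that functions of distinct samples that are bounded by one have covariance $O(\omega)$. Our choice of $\delta$ makes $(n+n')^2\omega\le c\varepsilon^2$ for a sufficiently small $c$.

Theorem 2 applies to each $p_k$, and Lemma 4 with Cauchy–Schwarz transfers regularity for $U_{k+1}$ from $p_{k+1}$ to $p_k$. Hence, with probability at least $0.99$, Algorithm 1 evaluates all the envelopes in $\hat Z$ with total error at most $\varepsilon/100$. We use exact values below.

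*The product.* Let
$$
Y_k=\log\frac{p_{k+1}}{p_k}=U_k-U_{k+1}-\log\frac{Z_{k+1}}{Z_k}.
$$
The inequalities $\mathrm{KL}\le\chi^2$ and $u^2\le e^u+e^{-u}-2$ give
$$
|\mathbb E_{p_k}Y_k|\le\chi_k^2,\qquad \mathbb E_{p_k}Y_k^2\le\chi_k^2 .
$$
Let $\bar Y_k$ be $Y_k$ clipped to $[-1,1]$. Since $|Y_k-\bar Y_k|\le Y_k^2$, we have $|\mathbb E_{p_k}\bar Y_k|\le2\chi_k^2$. By Lemma 4 and (14),
$$
\mathbb E\Big(\sum_{k<n}\bar Y_k(X_k)\Big)^2\le\sum_k\chi_k^2+4\Big(\sum_k\chi_k^2\Big)^2+O(n^2\omega)\le2\cdot10^{-4}\varepsilon^2 .
$$
Clipping changes at least one term with probability at most $\sum_k\chi_k^2+n\omega$. So, with probability at least $0.99$, the product in $\hat Z$ is within a factor $e^{\varepsilon/4}$ of $Z_n/Z_0$.

*The final average.* Since $U_n\le f^{\theta_{\min}}$ and $\theta_{\min}R^2\le1$, every summand lies in $[0,e^{1/2}]$. Its mean under $p_n$ is
$$
\mathbb P(|X|\le R)\,Z/Z_n .
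$$
At the end of Stage III, Lemma 1 gives $Z_n\le e^5Z$, so this mean is at least $e^{-5}/2$. By (14) and Chebyshev's inequality, the average is within a factor $e^{\varepsilon/10}$ of $Z/Z_n$ with probability at least $0.99$.

A union bound, which includes the initial translation, gives $|\log\hat Z-\log Z|\le\varepsilon/2$ with probability at least $3/4$. This implies $|\hat Z/Z-1|\le\varepsilon$. ∎

## Appendix A. Proof of Lemma 1

**Lemma 5.** *Let $\mathcal K$ be a convex body with the origin in its interior and gauge $\|\cdot\|$. If $g\le\min g+a$ on a translate of $\mathcal K$, where $a\ge d$, then*
$$
\Gamma(g,\lambda)\le4+3a\sqrt\lambda\;\mathbb E\|G\|.
$$

*Proof.* After translating and adding a constant, we may assume that $\min g=0$ and $g\le a$ on $\mathcal K$. Define
$$
h(x)=\min_z\{g(z)+3a\|x-z\|\}.
$$
Then $h\le g$ and $h(x+u)\le h(x)+3a\|u\|$.

Given $x$, let $z$ attain this minimum, and put $j=\lceil a\|x-z\|\rceil$. Then $x=z+(j/a)k$ for some $k\in\mathcal K$. Convexity gives $g(x/(1+j/a))\le g(z)+j$, so
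$$
h(x)\ge g\big(x/(1+j/a)\big)+2j-3 .
$$
Summing over the possible values of $j$ and integrating,
$$
Z(h)\le Z(g)\sum_{j\ge0}e^{3-2j}(1+j/a)^d\le e^4Z(g).
$$

Next, let $x$ attain the minimum in $h_\lambda(y)$. A Gaussian change of mean and Jensen's inequality give
$$
\mathbb Ee^{-h(y+\sqrt\lambda G)}\ge\exp\Big(-\mathbb Eh(x+\sqrt\lambda G)-\frac{|x-y|^2}{2\lambda}\Big)\ge\exp\big(-h_\lambda(y)-3a\sqrt\lambda\,\mathbb E\|G\|\big).
$$
The left-hand side integrates in $y$ to $Z(h)$. Since $Z(g_\lambda)\le Z(h_\lambda)$, the lemma follows. ∎

*Proof of Lemma 1.* Assume $\min f=0$. Let $\bar x=\mathbb EX$ and $\mathcal K=\{f\le2d\}$. By (5) and (F6), $0\in\mathcal K$, $f(\bar x)\le d$ and $|\bar x|\le4\sqrt d$.

Let $\|\cdot\|$ be the gauge of $\mathcal K-\bar x$. If $r=\|x-\bar x\|>1$, convexity gives
$$
2d=f\big(\bar x+(x-\bar x)/r\big)\le d+f(x)/r .
$$
Thus $\|x-\bar x\|\le1+f(x)/d$ for all $x$, and $\mathbb E\|X-\bar x\|\le2$. Since $\Sigma=\operatorname{Cov}(X)\succeq I/2$, Jensen's inequality and (F3) give
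$$
\mathbb E\|G\|\le\sqrt2\;\mathbb E\|\Sigma^{1/2}G\|\le C\log^C(2d).
$$

Put $\bar\theta=\max\{1,\theta\}$ and
$$
\mathcal K_\theta=\bar\theta^{-1/2}\big(\mathcal K\cap\{|x-\bar x|\le\sqrt d\}\big).
$$
Since $0\in\mathcal K$, we have $\mathcal K_\theta\subset\mathcal K$. Also $\theta|x|^2\le25d$ on $\mathcal K_\theta$, so $f^\theta\le15d\le\min f^\theta+15d$ there.

The gauge of $\mathcal K_\theta-\bar x/\sqrt{\bar\theta}$ is at most $\sqrt{\bar\theta}\,(\|\cdot\|+|\cdot|/\sqrt d)$. Its Gaussian mean is therefore at most $C\sqrt{\bar\theta}\log^C(2d)$. Lemma 5 with $a=15d$ completes the proof. ∎
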